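# A SHORT PROOF OF THE STABILITY THEOREM FOR THE PERTURBED GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An elementary proof is given of the theorem of Solodov and Zavriev on the attraction of the parallel generalized gradient projection method, with nonvanishing errors, to an $\varepsilon$-stationary set. The hypotheses and all the conclusions are retained. The proof looks backward in time from a limit point. If the objective was asymptotically no larger during a short preceding period, then the definition of Clarke regularity, applied at that one point, makes the point $\varepsilon$-stationary. Enough such points are found by taking first passage times and maxima. No differential inclusion, compactness in function spaces, chain rule along curves, or measure theory is used.

**KEY WORDS.** gradient projection, nonvanishing errors, Clarke regularity, incremental and parallel methods.

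## 1 Introduction

The problem under study is

$$\min_{x\in X} f(x):=\sum_{j=1}^K f_j(x,\alpha_*), \tag{1.1}$$

where $X\subset\Re^n$ is nonempty, convex and compact, and $\alpha_*$ belongs to a bounded parameter set $A\subset\Re$. For each $\alpha\in A$, the functions $f_j(\cdot,\alpha)$ are $L$-Lipschitz and regular on an open neighborhood of $X$. Here $\partial$ denotes Clarke's generalized gradient in $x$, and a Lipschitz function $\psi$ is *regular* if its directional derivatives exist and satisfy

$$\psi'(x;e)=\max_{g\in\partial\psi(x)}\langle g,e\rangle. \tag{1.2}$$

As in [11], the dependence on the parameter is subject to the condition

$$X\ni z_m\to x,\quad A\ni a_m\to\alpha_*,\quad \partial f_j(z_m,a_m)\ni g_m\to g\quad\Longrightarrow\quad g\in\partial f_j(x,\alpha_*). \tag{1.3}$$

Let $B$ be the closed unit ball and $N_X(x)=\{\nu\mid\langle\nu,y-x\rangle\le0\ \ \forall y\in X\}$ the normal cone. A function $\varepsilon:X\to[0,\infty)$ determines the ***$\varepsilon(\cdot)$-stationary set***

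$$X_{stat}(\varepsilon(\cdot))=\{x\in X\mid 0\in\partial f(x)+N_X(x)+\varepsilon(x)B\}.$$

For $\varepsilon\equiv0$ this is the stationary set $X_{stat}$.

Solodov and Zavriev [11, Theorem 3.1] showed that a parallel gradient projection method for (1.1) is attracted to this set, with $\varepsilon(\cdot)$ the limiting size of the errors (see also [12]). Their proof is a reduction to a general attraction theorem of Zavriev and Perevozchikov [13], which carries the dynamical part of the argument and is still invoked in current work [1].

Recent proofs of results of this kind follow the differential inclusion method [3]; see [6, 9], and [4] for nonvanishing errors. The closest to our setting is [9, Theorems 3.2 and 3.5]. These proofs have three stages. First, shifts of the interpolated iterates are shown to accumulate at solutions of a differential inclusion, by the Arzelà–Ascoli theorem and a weak convergence argument. Second, descent along those solutions is derived from a chain rule valid almost everywhere. Third, the descent is transferred back to the iterates.

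In this paper we prove the theorem of [11] without the first two stages and without any forward descent estimate. Regularity bounds $f$ from *below* near a given point. It is therefore well suited to showing that $f$ was larger just *before* the iterates arrived there, and this turns out to be all that is needed. Two short lemmas take the place of the theorem of [13].

Section 2 proves these lemmas. Section 3 states the algorithm and deduces the theorem, together with its version with momentum; the ideas we borrow are identified in Remark 3.1. Section 4 concludes.

We end with conventions and textbook facts. The set of limit points of a sequence is written $\overline{\mathrm{lt}}$, and a bounded sequence *converges to a set* if all its limit points lie in that set. The *$f$-connected components* of $S\subset X$ are the maximal subsets of $S$ whose image under $f$ is connected. They are the sets $S\cap f^{-1}(I)$, where $I$ is a connected component of $f(S)$.

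From [5, Sections 2.1 and 2.3] we use the following. The sets $\partial f_j(x,\alpha)$ are nonempty, convex, compact and contained in $LB$. The sum $f$ is regular, $\partial f(x)=\sum_j\partial f_j(x,\alpha_*)$, and $\partial f$ has closed graph over $X$. The graph of $N_X$ is closed by its definition. Finally, the Euclidean projection $y=P_X(w)$ satisfies

$$w-y\in N_X(y),\qquad \|w-y\|\le\|w-z\|,\qquad\|y-z\|\le\|w-z\|\qquad\forall z\in X. \tag{1.4}$$

## 2 Record Points of an Iterative Process

In this section $f$ may be any function that is Lipschitz and regular near $X$. Let $\{x^i\}\subset X$ satisfy

$$x^{i+1}=x^i-\eta_id^i,\qquad\|d^i\|\le C,\qquad i=0,1,\dots, \tag{2.1}$$

where $C>0$ and

$$\eta_i>0,\qquad\eta_i\to0,\qquad\sum_{i=0}^\infty\eta_i=\infty. \tag{2.2}$$

We call $d$ a *limiting direction at $x$* if $(x,d)$ is a limit point of $\{(x^i,d^i)\}$.

Put $t_0=0$ and $t_{i+1}=t_i+\eta_i$, and join the iterates by segments:

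$$u(t)=x^i-(t-t_i)d^i\quad(t_i\le t\le t_{i+1}),\qquad\varphi(t)=f(u(t)).$$

The path $u:[0,\infty)\to X$ is $C$-Lipschitz, so $\varphi$ is Lipschitz too. Since $\eta_i\to0$, the limit points of $u(t)$ as $t\to\infty$ form the compact set $\Omega:=\overline{\mathrm{lt}}\{x^i\}$. Let

$$a=\min_\Omega f,\qquad b=\max_\Omega f.$$

By compactness of $X$ and continuity of $f$, we have $\overline{\mathrm{lt}}\{f(x^i)\}=f(\Omega)$, and $a$, $b$ are the lower and upper limits both of $f(x^i)$ and of $\varphi(t)$.

**Definition 2.1** *A point $x\in\Omega$ is a **record point** if there exist $T>0$ and times $s_m\to\infty$ such that*

$$u(s_m)\to x\qquad\text{and}\qquad\limsup_{m\to\infty}\varphi(s_m-\tau)\le f(x)\quad\forall\tau\in(0,T]. \tag{2.3}$$

The first lemma is a Fermat rule for such points.

**Lemma 2.1** *Let $x$ be a record point and $h\in\partial f(x)+N_X(x)$. Then $\langle h,d\rangle\le0$ for some limiting direction $d$ at $x$.*

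**Proof.** Suppose not. Then there is $c>0$ such that

$$\langle h,d^i\rangle\ge c\qquad\text{whenever }\ i\ge1/c\ \text{ and }\ \|x^i-x\|\le c. \tag{2.4}$$

Indeed, since $\{d^i\}$ is bounded, violations of (2.4) for $c=1,\frac12,\frac13,\dots$ would produce a limiting direction with $\langle h,d\rangle\le0$.

Take $T$ and $s_m$ from (2.3), and fix $0<\tau<\min\{T,c/C\}$. The vector

$$\frac{u(s_m-\tau)-u(s_m)}{\tau} \tag{2.5}$$

is a convex combination of those $d^i$ for which $[t_i,t_{i+1}]$ meets $[s_m-\tau,s_m]$. These indices satisfy $\|x^i-x\|\le C(\tau+\eta_i)+\|u(s_m)-x\|$, so (2.4) applies to all of them when $m$ is large. Let $e_\tau$ be a limit point of (2.5) as $m\to\infty$. Then $x+\tau e_\tau$ is a limit point of $\{u(s_m-\tau)\}$, and therefore

$$\|e_\tau\|\le C,\qquad\langle h,e_\tau\rangle\ge c,\qquad x+\tau e_\tau\in X,\qquad f(x+\tau e_\tau)\le f(x).$$

Write $h=g+\nu$ with $g\in\partial f(x)$ and $\nu\in N_X(x)$. The third relation gives $\langle\nu,e_\tau\rangle\le0$, so $\langle g,e_\tau\rangle\ge c$. Let $\tau\downarrow0$ along a sequence for which $e_\tau$ converges, say to $e$. Then

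$$0\ \ge\ \lim\frac{f(x+\tau e_\tau)-f(x)}{\tau}\ =\ f'(x;e)\ \ge\ \langle g,e\rangle\ \ge\ c,$$

where the equality uses Lipschitz continuity and the next inequality uses (1.2). This contradicts $c>0$. ∎

The second lemma supplies the record points.

**Lemma 2.2**

1. *Every $x\in\Omega$ with $f(x)=b$ is a record point.*
2. *Every $v\in(a,b)$ is the value of $f$ at a record point.*
3. *Every $x\in\Omega$ with $f(x)=a$ lies in the closure of the set of record points.*

**Proof.** Assertion 1 holds because $b=\limsup_{t\to\infty}\varphi(t)$.

For the other two, fix any $x\in\Omega$ with $f(x)=a$, and times $p_m\to\infty$ with $u(p_m)\to x$. We use the following observation.

> $(*)$ If $s_m\ge p_m$ and $\varphi(s_m)=\max_{[p_m,s_m]}\varphi\to v>a$, then every limit point of $\{u(s_m)\}$ is a record point with value $v$.

Indeed, $\varphi$ is Lipschitz and $\varphi(s_m)-\varphi(p_m)\to v-a>0$. Hence $s_m-p_m$ is eventually bounded below by a positive constant, and (2.3) follows.

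Let $v\in(a,b)$. For large $m$ we have $\varphi(p_m)<v<b$, so there is a first time $s_m>p_m$ at which $\varphi$ equals $v$. Now $(*)$ gives assertion 2.

Next let $T>0$, and let $s_m$ maximize $\varphi$ on $[p_m,p_m+T]$. Passing to a subsequence, assume that $\varphi(s_m)\to v\ge a$. If $v>a$, then $(*)$ applies. If $v=a$, then any limit point $y$ of $\{u(p_m+T)\}$ is a record point, because

$$\limsup_{m\to\infty}\varphi(p_m+T-\tau)\le a\le f(y)\qquad\forall\tau\in(0,T].$$

In either case there is a record point within distance $CT$ of $x$. As $T$ is arbitrary, assertion 3 follows. ∎

## 3 Convergence of the Parallel Gradient Projection Algorithm with Perturbed Data

We return to problem (1.1). The algorithm of [11] has the following data.

$\boldsymbol{J_1,\dots,J_k}$ : A partition of $\{1,\dots,K\}$ into blocks of consecutive indices, one block per processor.

$\boldsymbol{\eta_i,\ \alpha_i}$ : Stepsizes satisfying (2.2), and parameters $\alpha_i\in A$ with $\alpha_i\to\alpha_*$.

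$\boldsymbol{\delta_j(z,\alpha,i)}$ : The error made at iteration $i$ in a generalized gradient of $f_j(\cdot,\alpha)$ at $z\in X$. The errors are only assumed to be uniformly bounded. We put $M=L+\sup_{j,z,\alpha,i}\|\delta_j(z,\alpha,i)\|$.

**Algorithm 3.1** *Choose $x^0\in X$. For $i=0,1,\dots$ perform two steps.*

*(i) Parallel sweeps. Processor $l$ runs through $j\in J_l$ in increasing order. It sets $z^{i,j}=x^i$ for the first index of the block and $z^{i,j}=y^{i,j-1}$ for the others, and computes*

$$y^{i,j}=P_X\big(z^{i,j}-\eta_i(g^{i,j}+\delta^{i,j})\big),\qquad g^{i,j}\in\partial f_j(z^{i,j},\alpha_i),\quad\delta^{i,j}=\delta_j(z^{i,j},\alpha_i,i).$$

*(ii) Synchronization.*

$$x^{i+1}=P_X(w^i),\qquad w^i=x^i+\sum_{l=1}^k\big(y^{i,\max J_l}-x^i\big).$$

The asymptotic level of the errors, as defined in [11], is

$$\varepsilon(x)=\limsup_{\substack{z_j(\in X)\to x\\ i\to\infty}}\Big\|\sum_{j=1}^K\delta_j(z_j,\alpha_i,i)\Big\|. \tag{3.1}$$

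From now on $S:=X_{stat}(\varepsilon(\cdot))$ for this function.

The set $S$ is closed. To see this, note that $\varepsilon(x)$ is the infimum over $\rho>0$ of the supremum of the norm in (3.1) over $\|z_j-x\|<\rho$, $i>1/\rho$. That supremum also bounds $\varepsilon(x')$ whenever $\|x'-x\|<\rho$, so $\varepsilon(\cdot)$ is upper semicontinuous. Now let $S\ni x_m\to x$, and choose $g_m\in\partial f(x_m)$ and $\nu_m\in N_X(x_m)$ with $\|g_m+\nu_m\|\le\varepsilon(x_m)$. Both sequences are bounded, and passing to the limit along a subsequence gives $x\in S$.

The next lemma contains all that we need to know about the algorithm.

**Lemma 3.1** *The vectors $d^i=(x^i-x^{i+1})/\eta_i$ are bounded, and every limiting direction at a point $x$ belongs to $\partial f(x)+N_X(x)+\varepsilon(x)B$.*

**Proof.** By (1.4) with $z=z^{i,j}$, we have $\|y^{i,j}-z^{i,j}\|\le\eta_iM$ and

$$y^{i,j}-z^{i,j}=-\eta_i(g^{i,j}+\delta^{i,j}+\nu^{i,j}),\qquad\nu^{i,j}\in N_X(y^{i,j}),\quad\|\nu^{i,j}\|\le M.$$

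Telescoping within each block gives $w^i-x^i=\sum_{j=1}^K(y^{i,j}-z^{i,j})$, a vector of norm at most $\eta_iKM$. By (1.4) with $z=x^i$, we obtain $\|d^i\|\le KM$ and

$$x^{i+1}=w^i-\eta_i\nu^i,\qquad\nu^i\in N_X(x^{i+1}),\quad\|\nu^i\|\le KM.$$

Consequently,

$$d^i=\sum_{j=1}^Kg^{i,j}+\Big(\nu^i+\sum_{j=1}^K\nu^{i,j}\Big)+\sum_{j=1}^K\delta^{i,j}. \tag{3.2}$$

Suppose that $(x^i,d^i)\to(x,d)$ along a subsequence. The points $z^{i,j}$, $y^{i,j}$ and $x^{i+1}$ lie within $\eta_iKM$ of $x^i$, so they also tend to $x$. Refine the subsequence so that each of the finitely many bounded terms in (3.2) converges. The limit of the first group lies in $\partial f(x)$ by (1.3). The limit of the second lies in the convex cone $N_X(x)$, since $N_X$ has closed graph. The limit of the third lies in $\varepsilon(x)B$ by (3.1). ∎

We can now prove the main result.

**Theorem 3.1** (Solodov and Zavriev [11]) *Let $\{x^i\}$ be generated by Algorithm 3.1. There is an $f$-connected component $S^{(\gamma)}$ of $S=X_{stat}(\varepsilon(\cdot))$ such that*

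$$\overline{\mathrm{lt}}\{f(x^i)\}=f\big(\overline{\mathrm{lt}}\{x^i\}\cap S^{(\gamma)}\big), \tag{3.3}$$

*and every subsequence along which $f(x^i)$ tends to $\liminf_i f(x^i)$ or to $\limsup_i f(x^i)$ converges to $S^{(\gamma)}$.*

*If $f(S)$ is nowhere dense in $\Re$, then $\{x^i\}$ converges to a connected component of $S$. In particular, if $\varepsilon\equiv0$ and $f(X_{stat})$ is nowhere dense, then $\{x^i\}$ converges to a connected component of $X_{stat}$.*

**Proof.** By Lemma 3.1, Section 2 applies. Let $x$ be a record point, and let $h$ be the element of least norm in the closed convex set $Q=\partial f(x)+N_X(x)$. Then $\langle h,q\rangle\ge\|h\|^2$ for all $q\in Q$. Lemmas 2.1 and 3.1 provide $d\in Q+\varepsilon(x)B$ with

$$0\ge\langle h,d\rangle\ge\|h\|^2-\varepsilon(x)\|h\|.$$

Hence $\|h\|\le\varepsilon(x)$, that is, $x\in S$.

Since $S$ is closed, Lemma 2.2 now shows that

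$$\{x\in\Omega\mid f(x)=a\ \text{ or }\ f(x)=b\}\subset S\qquad\text{and}\qquad f(\Omega\cap S)=[a,b]=f(\Omega). \tag{3.4}$$

Let $I$ be the connected component of $f(S)$ containing $[a,b]$, and put $S^{(\gamma)}=S\cap f^{-1}(I)$. Then $\Omega\cap S=\Omega\cap S^{(\gamma)}$. Thus the second relation in (3.4) gives (3.3), and the first gives the assertion about subsequences.

If $f(S)$ is nowhere dense, then $a=b$, and so $\Omega\subset S$ by (3.4). The set $\Omega=\bigcap_{t\ge0}\operatorname{cl}u([t,\infty))$ is connected, being a nested intersection of compact connected sets. It therefore lies in one connected component of $S$. ∎

The variant with momentum [11, Theorem 3.2] needs only one more estimate.

**Theorem 3.2** *Fix an integer $r\ge1$ and replace the synchronization step by*

$$x^{i+1}=P_X\big(w^i+\beta_i(x^i-x^{\max\{i-r,0\}})\big),$$

*where $0\le\beta_i\to0$. If $\limsup_i\eta_{i-1}/\eta_i<\infty$, then Theorem 3.1 remains valid.*

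**Proof.** Write the momentum term as $\eta_i\mu^i$, and let $\kappa\ge1$ bound all the ratios $\eta_{i-1}/\eta_i$. For $i\ge1$,

$$\|\mu^i\|\le\beta_ir\kappa^r\max_{p<i}\|d^p\|,\qquad\|d^i\|\le KM+\|\mu^i\|,$$

the latter by (1.4). Eventually $\beta_ir\kappa^r\le\frac12$, so $\{d^i\}$ is bounded by induction, and hence $\mu^i\to0$. The right-hand side of (3.2) acquires the vanishing term $-\mu^i$, and $\|\nu^i\|\le KM+\|\mu^i\|$. Thus Lemma 3.1 still holds, and the proof of Theorem 3.1 uses nothing else about the algorithm. ∎

**Remark 3.1.** Several ingredients are borrowed. The decomposition (3.2) and the test with the least-norm vector come from [11]. The conclusion of Lemma 2.1 is a form of the max–min condition defining the attracting set $\mathcal A_0$ in [11, 13]. Piecewise linear interpolation is standard in stochastic approximation [3]. Level-crossing arguments go back at least to Nurminskii [10]; see also [6, 7]. Reading a subgradient inequality backward in time is familiar for continuous trajectories, both in Hamilton–Jacobi theory [8] and as one half of the chain rule for regular functions [2, 6].

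What we add is the use of the backward estimate alone, directly on the iterates, together with Lemma 2.2, which shows that it suffices. We know the theorem of [13] from its statements in [1, 11] and have not seen its original proof. Our comparison of methods is therefore with [4, 6, 9].

**Remark 3.2.** The closure in Lemma 2.2 cannot be omitted. In Section 2 take $X=2B\subset\Re^2$, $x^i=(\cos t_i,\sin t_i)$ and $f(x)=\|x-\bar x\|$, where $\bar x=(1,0)$. The value $a=0$ is attained only at $\bar x$. The only limiting direction there is $d=(0,-1)$, and $h=d$ belongs to $\partial f(\bar x)=B$. So the conclusion of Lemma 2.1 fails at $\bar x$, which is therefore not a record point.

For the same reason $\bar x$ lies in the closure of $\mathcal A_0$ but not in $\mathcal A_0$. Closedness of $\mathcal A_0$ should thus be read as a hypothesis in the general statement [11, Theorem 2.1]. Theorem 3.1 is unaffected, since $S$ is closed.

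## 4 Concluding Remarks

The stability theorem of Solodov and Zavriev has been reduced to two facts. Record points are $\varepsilon(\cdot)$-stationary. Their closure meets every limiting level of the objective and contains all limit points at the two extreme levels. The first fact uses one directional derivative at one point. The second uses only the intermediate and extreme value theorems for a Lipschitz function of one variable. Parallelism, projections, varying parameters, errors and momentum enter only through the description of the limiting directions in Lemma 3.1.
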